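# Project First, Embed Later: Listing the Rigid Low-Rank Manifold Projections of a Poincaré Mixture in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset driven by many latent variables is often best embedded one low-dimensional substructure at a time. We study how to find these substructures when they are unknown linear projections of the data, which may overlap and may share latent variables nonlinearly. Call a rank-$p$ projection a *view* if its image lies near a manifold of dimension less than $p$, with controlled curvature and density, and if every tilt of the projection thickens that image to first order. Suppose the data in $\mathbb R^n$ have sub-exponential marginals. Suppose also that their law is an arbitrary mixture of laws that satisfy a Poincaré inequality and have boundedly many small covariance eigenvalues. For fixed $p$ and fixed regularity constants, we list every view of thickness at most $\eta^3$, to accuracy $\eta^2$, with $(n/\eta)^{O(1)}$ samples and operations. No independence, product structure or algebraic description of the manifolds is required. The exponent depends on the regularity constants, and for statistical query algorithms it must. As a consequence, any number of bounded-rank feature groups that are conditionally independent given a shared variable can be listed, under nondegeneracy conditions, after an unknown injective linear mixing with nuisance features.

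## 1. Introduction

Graph-based embeddings need neighboring samples to be close on the underlying manifold, and this takes a sample size exponential in the intrinsic dimension. Peterfreund, Lindenbaum, Kluger and Landa (2025) proposed to avoid this cost by splitting the features into groups, each smooth over its own graph, and embedding each group separately. An attractive aspect of their framework is that the groups may share latent variables.

Their theory identifies the minimizer of a limiting objective for two groups, in a model where the features are random linear functions of the latent variables. It leaves open whether the substructures can be found efficiently, from finitely many samples, or among nuisance features. The method also needs each substructure to occupy its own coordinates. This fails in their liver data, where many genes respond to both latent processes, and they resort to a preliminary PCA. Their permutation test even uses a random rotation to produce data without the desired structure.

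A rotation hides the substructures but does not remove them. We therefore ask a coordinate-free question. *Can one find all low-rank linear projections of the data whose image is a lower-dimensional manifold, in time polynomial in the ambient dimension?*

A direct search examines exponentially many projections. A graph built from all features is not local unless the sample is exponentially large. Independence cannot guide the search, because the substructures are dependent.

We answer the question positively for projections of bounded rank that satisfy a first-order rigidity condition. The distribution must have sub-exponential marginals and be a mixture of nearly nondegenerate Poincaré laws. The mixing variable is unrestricted and is never estimated, so it can model a cause shared by all substructures. Our results are as follows.

1. Every sufficiently thin view can be recovered to inverse-polynomial accuracy in polynomial time (Theorem 4.1). In particular, there are only polynomially many noiseless views.
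2. The theorem applies to a nonlinear, linearly mixed extension of the partial dependence model of Peterfreund et al., with any number of groups (Corollary 4.2).
3. For statistical query algorithms, the exponent cannot be independent of the regularity constants (Proposition 4.3).

The output is a list of projections, each certified to be low-dimensional. It can include combinations and sub-projections of the generating groups. We do not address how to select a partition from it.

## 2. Related Work

The closest work is that of Peterfreund et al. (2025), described above. Product-manifold methods (Zhang et al., 2021; He et al., 2023) need no coordinate alignment, but they factor the spectrum of a graph Laplacian built from all features. They therefore require a product structure and inherit rates governed by the total dimension (Singer, 2006). Alternating diffusion (Lederman & Talmon, 2018) extracts a shared variable when the groups are given.

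Searching for informative projections goes back to Friedman & Tukey (1974). Polynomial-time guarantees for non-Gaussian component analysis assume an independent Gaussian complement (Tan & Vershynin, 2018; Goyal & Shetty, 2019). Vempala & Xiao (2011) also treat a general independent complement, given exact moments and local optima. Dependence has been allowed through prescribed zero patterns of cumulants (Mesters & Zwiernik, 2022) or multiple observed domains (Xu et al., 2026). Brady et al. (2023) and Lachapelle et al. (2023) prove population identifiability for structured decoders with dependent latents. We know of no published polynomial-time guarantee for locating all manifold projections under nonlinear sharing and unknown mixing.

Several of our tools are borrowed:

- The cumulant form of integration by parts is classical (Barbour, 1986). We bound its terms with the adjusted polynomials used by Li & Liu (2022) for Poincaré laws; see also Kothari et al. (2018).
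- Stein's identity was used to find projections by Blanchard et al. (2006), and within a semidefinite program by Diederichs et al. (2013). The unknowns in our program resemble higher-order Stein kernels (Fathi, 2021).
- Our Gaussian rounding follows Ma et al. (2016) and the usual proof of the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986).
- Alternating local linear fits with projection updates appears in Xia et al. (2002).

The main new step is to search for an integration-by-parts formula by convex programming, and to show that any solution locates all views.

**Notations:** A *frame* is a matrix $B\in\mathbb R^{p\times n}$ with $BB^T=I$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\xi\|_m=(\mathbb E|\xi|^m)^{1/m}$. The sample average is $\hat{\mathbb E}$. For tensors $T$ and $U$ of orders $j+1$ and $j$, the vector $T[U]$ is their contraction over the last $j$ slots of $T$. Constants $c,C>0$ depend only on $p$ and $\Lambda$ unless stated otherwise.

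## 3. Our Approach

Section 3.1 defines the objects to be recovered. Section 3.2 locates them to constant accuracy, and Section 3.3 improves the accuracy. The proofs are in Appendix B.1.

### 3.1. The Data and Their Views

Fix $p\ge1$ and $\Lambda\ge2$. We observe independent copies of $Y\in\mathbb R^n$, where $n>p$. In applications, $Y$ is the data after centering and whitening.

**Assumption 3.1.**

- **(A1)** $\|\langle u,Y\rangle\|_m\le\Lambda m$ for all unit $u$ and all $m\ge1$.
- **(A2)** There is a random variable $\theta$ such that, almost surely, the conditional law of $Y$ given $\theta$ has two properties. It satisfies the Poincaré inequality $\operatorname{Var}f\le\Lambda\,\mathbb E|\nabla f|^2$ for smooth $f$ on $\mathbb R^n$. Its covariance has at most $\Lambda$ eigenvalues below $1/\Lambda$.

Neither the law nor the dimension of $\theta$ is restricted.

**Definition 3.2.** Let $0\le d<p$. A frame $B$ is a *view of dimension $d$ and thickness $\sigma$* if there is a random vector $X$, defined jointly with $Y$, with the following properties. It takes values in a compact $d$-dimensional $C^2$ submanifold $M\subset\{x\in\mathbb R^p:|x|\le\Lambda\}$, possibly with boundary. Writing $Q(x)$ for the orthogonal projection onto the normal space at $x$, we require:

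- **(V1)** $\|BY-X\|_m\le\sigma m$ for all $m\ge1$.
- **(V2)** For all $x,x'\in M$ and $0<t\le1$,
$$|Q(x)(x'-x)|\le\Lambda|x'-x|^2,\qquad \|Q(x)-Q(x')\|\le\Lambda|x-x'|,$$
$$\Lambda^{-1}t^d\le\Pr(|X-x|\le t)\le\Lambda t^d .$$
- **(V3)** For all $J\in\mathbb R^{p\times n}$ with $JB^T=0$,
$$\mathbb E\,\big|Q(X)J\,(Y-\mathbb E[Y\mid X])\big|^2\ge\Lambda^{-1}\|J\|_F^2 .$$

Condition (V2) controls curvature and density. Condition (V3) is *rigidity*. Replacing $B$ by $B+J$ adds two terms to the image. The term $J\,\mathbb E[Y\mid X]$ only deforms the manifold. The remaining term scatters points around it, and (V3) asks that this scatter have a normal component. If $B$ is a view, so is $OB$ for every orthogonal $O$.

### 3.2. Locating the Views by a Convex Program

Let $b$ be a row of a view $B$. Since $BY$ lies near a manifold, we will find a polynomial $f(y)=q(By)$ that nearly vanishes on the data and has $\mathbb E\nabla f\approx b$. For a standard Gaussian this would contradict Stein's identity $\mathbb E[Yf]=\mathbb E\nabla f$. For our data, $b$ must therefore come from the higher-order corrections to that identity. If the corrections have bounded norms, they can produce only polynomially many essentially different vectors.

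The corrections depend on the unobserved $\theta$. We treat them as unknowns, with one copy for each sample.

A family $T=(T(i))_{i\le N}$ of tensors is *$L$-balanced* if, for every slot and every $v\in\mathbb R^n$, contracting that slot with $v$ gives tensors whose average squared Frobenius norm is at most $L^2|v|^2$.

**Problem 3.3.** Given samples $y_1,\dots,y_N$, a degree $r\ge2$ and a tolerance $\tau>0$, put $L=2\Lambda^{r+2}$. Find vectors $s(i)\in\mathbb R^n$ and tensors $T_j(i)$ of order $j+1$, for $1\le j\le r$, such that

$$\hat{\mathbb E}\,ss^T\preceq2\Lambda I,\qquad \hat{\mathbb E}\|T_1\|_F^2\le L^2,\qquad T_2,\dots,T_r\text{ are }L\text{-balanced},\tag{1}$$

and, for every monomial $f$ of degree at most $r$,

$$\Big|\hat{\mathbb E}\Big[fs-\nabla f-\sum_{j=1}^rT_j[\nabla^jf]\Big]\Big|\le\tau n^{-r}.\tag{2}$$

This is a semidefinite feasibility problem of size $(Nn^r)^{O(1)}$.

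**Proposition 3.4.** *Under Assumption 3.1, there is $C=C(\Lambda,r,\tau)$ such that, for $N\ge n^C$, Problem 3.3 is feasible with probability at least $0.999$. This remains true with all its bounds multiplied by $3/4$.*

Any feasible point suffices for the next result. It need not be related to the true mixture.

**Proposition 3.5.** *Suppose Assumption 3.1 holds and let $\epsilon_0>0$. There are $\sigma_0>0$ and $C$, depending on $p,\Lambda,\epsilon_0$, and an algorithm that uses $n^C$ samples and operations and returns at most $n^C$ frames. With probability at least $0.995$, every view of thickness at most $\sigma_0$ is within Frobenius distance $\epsilon_0$ of one of them.*

### 3.3. Refining a View by Graph Smoothness

We next build a graph from an approximate view and correct the view so that its normal coordinates become smooth over that graph. This parallels the alternation between graphs and feature groups in Peterfreund et al.

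Let $R$ be a frame, $d<p$ a dimension, and $\epsilon$ the current accuracy. Set
$$h=\epsilon^{2/3},\qquad\alpha=\epsilon^{1/4}.$$
Let $\mathcal G_h$ consist of the points of $\frac{h}{10\sqrt p}\mathbb Z^p$ of norm at most $\Lambda+1$. Call $z\in\mathcal G_h$ *occupied* if at least a fraction $h^{d+1}$ of the samples satisfy $|Ry_i-z|\le h/2$. For occupied $z$, put $I_z=\{i:|Ry_i-z|\le h\}$ and
$$\hat\Sigma_z=\frac1{2N|I_z|}\sum_{i,j\in I_z}(y_i-y_j)(y_i-y_j)^T .$$
Thus $\operatorname{tr}(G\hat\Sigma_zG^T)$ is the Laplacian smoothness score of the features $Gy$ over the clique $I_z$. Let $\hat Q_z$ project onto the $p-d$ lowest eigenvectors of $R\hat\Sigma_zR^T$.

**Problem 3.6.** Minimize
$$\sum_{z\text{ occupied}}\operatorname{tr}(G_z\hat\Sigma_zG_z^T),\qquad G_z=Q_zR-\hat Q_zF,$$
over $F\in\mathbb R^{p\times n}$ and $Q_z\in\mathbb R^{p\times p}$, subject to $\|F\|_F\le\epsilon$ and $\|Q_z-\hat Q_z\|\le\alpha$. Return the frame $R^+$ nearest to $R-F$.

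This problem is convex. It is enough to solve it to additive accuracy $\epsilon^4$.

**Proposition 3.7.** *There are $\epsilon_0\in(0,1/2)$ and $C$ with the following property. Assume (A1), fix $R$, $d$ and $\epsilon\le\epsilon_0$, and draw $N\ge(n/\epsilon)^C/\beta$ samples. With probability at least $1-\beta$, every view $B$ of dimension $d$ and thickness $\sigma\le\epsilon^{5/4}$ with $\|R-B\|_F\le\epsilon$ satisfies*
$$\min_{O\text{ orthogonal}}\|R^+-OB\|_F\le\epsilon^{6/5}.$$

## 4. Analysis

Algorithm 1 in Appendix A combines the two stages with a final test. We count real arithmetic operations, Gaussian draws and polynomial-size spectral decompositions. The convex programs are solved by the ellipsoid method, using the slack noted above. The proofs for this section are in Appendix B.2.

**Theorem 4.1.** *Fix $p$ and $\Lambda$. There are $C$ and $\eta_0>0$ such that the following holds whenever $Y$ satisfies Assumption 3.1 and $0<\eta\le\eta_0$. Algorithm 1 uses $(n/\eta)^C$ samples and operations and returns at most $n^C$ pairs $(R,d)$, where $R$ is a frame and $d<p$. With probability at least $0.99$:*

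1. *For every view $B$ of dimension $d$ and thickness at most $\eta^3$, some returned pair $(R,d)$ satisfies $\|R-OB\|_F\le\eta^2$ for an orthogonal $O$.*
2. *For every returned pair $(R,d)$, the law of $RY$ gives mass at least $1-\eta$ to a union of at most $C\eta^{-d}$ balls of radius $\eta$.*

*In particular, the views of thickness zero have at most $n^C$ distinct row spaces.*

The permitted thickness does not shrink with $n$. The row spaces of different views may intersect, and need not span $\mathbb R^n$.

We now give a generative model in which the hypotheses can be checked. Let $\theta$ be an arbitrary shared variable and let $X_*\in\mathbb R^{p_*}$ be a function of $\theta$. Let $X_k\in\mathbb R^{p_k}$, $1\le k\le K$, be the groups, with $p_*+p_k\le p$. Let $X_0$ be a nuisance vector of any dimension. Either $X_*$ or $X_0$ may be absent. Put $\Xi=(X_*,X_0,\dots,X_K)\in\mathbb R^n$, with $n>p$. We observe copies of
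$$A\,\Xi+a_0\in\mathbb R^D,\tag{3}$$
where $A$ is an unknown injective matrix and $a_0$ is an unknown vector. We assume:

- **(M1)** Given $\theta$, the vectors $X_0,\dots,X_K$ are independent. Each has Poincaré constant at most $\Lambda$ and covariance at least $I/\Lambda$.
- **(M2)** $\operatorname{Cov}X_*\succeq I/\Lambda$, and $\mathbb E[(X_0,\dots,X_K)\mid\theta]$ satisfies (A1) after centering.
- **(M3)** For $k\ge1$, the pair $(X_*,X_k)$ lies on a compact $C^2$ submanifold without boundary in the ball of radius $\Lambda$, and satisfies (V2).

A linear dependence of the features on $X_*$, of any size, is absorbed by $A$. The conditional covariances and shapes of all groups may vary with $\theta$ at once.

**Corollary 4.2.** *Assume (M1)–(M3). There are $C$ and $\eta_0>0$, depending only on $p$ and $\Lambda$, such that for $0<\eta\le\eta_0$ the following can be done with $(n/\eta)^C$ samples and $(D/\eta)^C$ operations. We compute an affine whitening $Y$ of the data (3) and a list of at most $n^C$ frames. With probability at least $0.98$, for every $k\ge1$ there are a frame $B_k$ and a listed frame $R_k$ such that*
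$$B_kY\text{ is an invertible affine image of }(X_*,X_k),\qquad\|R_k-B_k\|_F\le\eta^2.$$
*The linear part of this affine map has singular values in $[1/C,C]$.*

The exponent does not depend on $K$, on $A$, or on the total intrinsic dimension.

Each group can then be embedded almost as if it had been observed directly. For $N'\ge2$ new points, (A1) bounds every $|(R_k-B_k)y_i|$ by $C\eta^2\log N'$ with probability $1-1/N'$. When this bound is at most one, squared pairwise distances change by at most $C\eta^2\log N'$. The row-normalized Gaussian affinities at squared bandwidth $t$ then agree within a factor $\exp(C\eta^2\log N'/t)$.

Finally, the exponent must grow with the regularity constant for a broad class of algorithms. A statistical query of tolerance $t$ returns the mean of a chosen $[-1,1]$-valued function to within $t$.

**Proposition 4.3.** *For every even $m\ge2$ there is $\Lambda$ with the following property. For all large $n$, there is a family of laws on $\mathbb R^n$ that satisfy Assumption 3.1 and have a view with $p=2$, $d=1$ and $\sigma=0$. Any statistical query algorithm that distinguishes this family from $\mathcal N(0,I)$ with probability $2/3$ needs a query of tolerance $O_m(n^{-m/10})$ or $2^{n^{\Omega(1)}}$ queries.*

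## 5. Examples

### 5.1. A Linearly Shared Variable

In the model of Peterfreund et al. (2025, Eq. (15)), the latents $x^{(1)},\dots,x^{(K+1)}$ are independent, and group $k$ is a Gaussian linear image of $(x^{(k)},x^{(K+1)})$. Suppose the latent manifolds are connected, have no boundary, and affinely span their ambient spaces. Suppose also that each Gaussian matrix has at least as many rows as columns.

Take $\theta=X_*=x^{(K+1)}$ and $X_k=x^{(k)}$. Then $A$ is almost surely injective, and (M1)–(M3) hold with constants determined by the individual factors. Corollary 4.2 applies for every $K$, and it still applies after the features are rotated.

### 5.2. A Nonlinearly Shared Variable

Let $\theta,z_1,\dots,z_K$ be independent uniform angles, and put
$$X_*=(\cos\theta,\sin\theta),\qquad X_k=(2+\cos\theta)(\cos z_k,\sin z_k).$$
One clock modulates the amplitudes of $K$ cycles. Each $(X_*,X_k)$ lies on a torus, and (M1)–(M3) hold with an absolute constant. The test function $\sum_k|X_k|^2$ shows that the unconditional Poincaré constant is at least $cK$. This is why (A2) allows mixtures.

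### 5.3. Overlapping Shared Variables

Let $\theta=(\theta_1,\theta_2,\dots)$ be finitely many angles whose pairwise densities are bounded above and below. Their joint law is otherwise arbitrary. Assign to each group any pair $a\ne b$ and an independent uniform angle $z_k$, and put
$$X_k=\big(e^{iz_k},\,e^{i(2z_k+\theta_a)},\,e^{i(3z_k+\theta_b)}\big)\in\mathbb R^6 .$$
Given $\theta$, this vector is uniform on a closed curve, with mean zero and covariance $I/2$. Unconditionally it fills a three-dimensional torus. Corollary 4.2 applies, with $X_*$ absent, for every pattern of overlaps.

## 6. Discussion

Under Assumption 3.1, rigid low-dimensional substructures of bounded rank can be found efficiently without coordinate alignment or independence. Condition (A2) is used only to prove that Problem 3.3 is feasible. Under (A1) alone, the list is complete with high probability whenever a feasible point is found.

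The result has clear limits. The exponent is large and we have not computed it, so the algorithm is not practical as stated. A group may contain many features, but its linear rank must be bounded, which excludes typical image manifolds. For a view of thickness $\sigma$, the guaranteed accuracy is only $\sigma^{2/3}$.

Two questions seem especially worthwhile. The first is to select a partition, and hence the number of groups, from the list. The second is to decide whether (A2) can be removed.

## References

- Barbour (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields*.
- Blanchard, Kawanabe, Sugiyama, Spokoiny & Müller (2006). In search of non-Gaussian components of a high-dimensional distribution. *JMLR*.
- Brady et al. (2023). Provably learning object-centric representations. *ICML*.
- Diakonikolas, Kane, Ren & Sun (2024). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744.
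- Diederichs, Juditsky, Nemirovski & Spokoiny (2013). Sparse non Gaussian component analysis by semidefinite programming. *Mach. Learn.*
- Fathi (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.*
- Friedman & Tukey (1974). A projection pursuit algorithm for exploratory data analysis. *IEEE Trans. Comput.*
- Goyal & Shetty (2019). Non-Gaussian component analysis using entropy methods. *STOC*.
- Gromov & Milman (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- He et al. (2023). Product manifold learning with independent coordinate selection. *TAG-ML*.
- Kothari, Steinhardt & Steurer (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- Lachapelle et al. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.
- Lederman & Talmon (2018). Learning the geometry of common latent variables using alternating-diffusion. *Appl. Comput. Harmon. Anal.*
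- Li & Liu (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Ma, Shi & Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Mesters & Zwiernik (2022). Non-independent components analysis. arXiv:2206.13668.
- Pajor & Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*.
- Peterfreund, Lindenbaum, Kluger & Landa (2025). Partition first, embed later. *ICML*.
- Singer (2006). From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.*
- Stein (1970). *Singular Integrals and Differentiability Properties of Functions*.
- Tan & Vershynin (2018). Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. *COLT*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vempala & Xiao (2011). Structure from local optima. arXiv:1108.3329.
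- Xia, Tong, Li & Zhu (2002). An adaptive estimation of dimension reduction space. *JRSS B*.
- Xu, Parkkonen, Magliacane & Hyvärinen (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.
- Zhang, Moscovich & Singer (2021). Product manifold learning. *AISTATS*.

## A. The Algorithm

**Algorithm 1** Listing the views

**Input:** samples of $Y$ and the parameters $p,\Lambda,\eta$. Every step and every round uses fresh samples.

1. Take $\epsilon_0$ from Proposition 3.7 and compute the list of Proposition 3.5.
2. For each listed frame $R$ and each $d\in\{0,\dots,p-1\}$:
   - (a) Set $\epsilon=\epsilon_0$. While $\epsilon>\eta^2$, replace $R$ by the output of Problem 3.6 and replace $\epsilon$ by $\epsilon^{6/5}$.
   - (b) Collect the balls of radius $\eta$, centered on $\mathcal G_\eta$, that contain at least a fraction $\eta^d/(2^{p+1}\Lambda)$ of the points $Ry_i$.
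   - (c) Return $(R,d)$ if their union contains at least a fraction $1-\eta/2$ of a new batch.

## B. Proofs

*Proofs overview.* Lemma B.1 gives an integration-by-parts formula for one Poincaré law, from which Proposition 3.4 follows. Lemma B.2 constructs the nearly vanishing polynomials, and Lemma B.3 enumerates the vectors that balanced tensors can produce. Together they give Proposition 3.5. The proof of Proposition 3.7 is independent of these lemmas.

We use two standard facts about Poincaré inequalities. They tensorize with the same constant. They also imply sub-exponential tails for centered Lipschitz functions (Gromov & Milman, 1983).

### B.1. Proofs of Section 3

**Lemma B.1.** *Let $W$ have Poincaré constant at most $\Lambda$, mean $\mu$, and cumulant tensors $\kappa_j$. For every polynomial $f$,*
$$\mathbb E[(W-\mu)f(W)]=\sum_{j\ge1}\frac1{j!}\,\kappa_{j+1}\big[\mathbb E\nabla^jf(W)\big].\tag{4}$$
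*Moreover, $\|\kappa_{j+1}(v,\cdot,\dots,\cdot)\|_F\le j!\,\Lambda^{(j+1)/2}|v|$ for all $j\ge1$.*

*Proof.* The function $\psi(t)=\log\mathbb Ee^{\langle t,W\rangle}$ is analytic near zero. For $f(w)=e^{\langle t,w\rangle}$ with $t$ small, both sides of (4) equal $(\nabla\psi(t)-\mu)e^{\psi(t)}$. Comparing Taylor coefficients in $t$ proves (4) for monomials.

Let $U$ be a symmetric tensor of order $j$. Choose a polynomial $f$ of degree at most $j$ with $\nabla^jf=U$ and $\mathbb E\nabla^if(W)=0$ for $0\le i<j$. This is done by fixing its homogeneous parts in decreasing order of degree.

The Poincaré inequality, applied entrywise, gives $\mathbb E\|\nabla^if\|_F^2\le\Lambda\,\mathbb E\|\nabla^{i+1}f\|_F^2$ for $i<j$. Hence $\mathbb Ef^2\le\Lambda^j\|U\|_F^2$. Only one term of (4) survives, so
$$\frac1{j!}\,|\langle v,\kappa_{j+1}[U]\rangle|=|\mathbb E[\langle v,W-\mu\rangle f]|\le\Lambda^{1/2}|v|\cdot\Lambda^{j/2}\|U\|_F.$$
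Since $\kappa_{j+1}$ is symmetric, the bound follows. ∎

**Proof of Proposition 3.4.** Let $\mu_\theta$, $C_\theta$ and $\kappa_j^\theta$ be the conditional mean, covariance and cumulants of $Y$. Let $\Pi_\theta$ project onto the eigenvectors of $C_\theta$ with eigenvalue at least $1/\Lambda$. Let $D_\theta$ invert $C_\theta$ on this subspace and vanish on its complement. Then $\|D_\theta\|\le\Lambda$ and $D_\theta C_\theta=\Pi_\theta$. Attach to each sample its hidden value of $\theta$, and set
$$s=D_\theta(Y-\mu_\theta),\qquad T_1=\Pi_\theta-I,\qquad T_j[U]=\frac1{j!}D_\theta\,\kappa^\theta_{j+1}[U]\quad(j\ge2).$$

By (A2), $\|T_1\|_F^2\le\Lambda$. By Lemma B.1, contracting any slot of $T_j$, $j\ge2$, with a unit vector gives Frobenius norm at most $\Lambda^{(j+3)/2}\le L/2$. These bounds hold for every sample.

Next, $\mathbb E[ss^T\mid\theta]=D_\theta\preceq\Lambda I$. Multiplying (4) by $D_\theta$ shows that the vector averaged in (2) has conditional mean zero. By (A1) and Hölder's inequality, the entries of this vector and of $ss^T$ have variance at most $n^{C}$, and there are at most $n^C$ such entries. Chebyshev's inequality and a union bound finish the proof. ∎

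**Lemma B.2.** *For every $\delta>0$ there is a finite set $\mathcal P$ of polynomials on $\mathbb R^p$, depending only on $p,\Lambda,\delta$, with the following property. Under (A1), for every view and every unit $a\in\mathbb R^p$, some $q\in\mathcal P$ satisfies*
$$\sup_M|q|\le\delta,\qquad|\mathbb E\nabla q(X)-a|\le\delta .$$

*Proof.* Put $\tilde Y=Y-\mathbb E[Y\mid X]$ and take a unit $v$ with $Bv=0$. Applying (V3) to $J=av^T$ gives
$$\Lambda^{-1}\le\big(\mathbb E|Q(X)a|^4\big)^{1/2}\,\|\langle v,\tilde Y\rangle\|_4^2\le\big(a^T\mathbb EQ(X)\,a\big)^{1/2}(8\Lambda)^2 .$$
This holds for every unit $a$, so $\mathbb EQ(X)\succeq cI$. The vector $w=(\mathbb EQ(X))^{-1}a$ therefore has norm at most $C$.

Prescribe the value $0$ and the gradient $Q(x)w$ at each $x\in M$. By (V2), the gradients are $C$-Lipschitz and the first-order Taylor remainders are at most $C|x-x'|^2$. These are the hypotheses of Whitney's extension theorem (Stein, 1970, Ch. VI, Theorem 4). It gives a function $\rho$ with these values and gradients, and with $\|\rho\|_{C^{1,1}(\mathbb R^p)}\le C$. In particular, $\mathbb E\nabla\rho(X)=a$.

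The functions with $C^{1,1}$ norm at most $C$ form a precompact set in $C^1(\{|x|\le\Lambda\})$, where polynomials are dense. Take $\mathcal P$ to be a finite $\delta$-net of polynomials for this set. ∎

**Lemma B.3.** *Let $T=(T(i))_{i\le N}$ have order $j+1$. Suppose that $j=1$ and $\hat{\mathbb E}\|T\|_F^2\le L^2$, or that $j\ge2$ and $T$ is $L$-balanced. Define*
$$\mathcal V(T)=\Big\{\hat{\mathbb E}\big[g\,T[u_1\otimes\dots\otimes u_j]\big]:\ g\in\mathbb R^N,\ \hat{\mathbb E}g^2\le1,\ |u_1|,\dots,|u_j|\le1\Big\}.$$
*For $\gamma,\beta\in(0,1)$, we can compute, in $(Nn)^{C}$ operations, at most $(Nn)^C$ vectors such that, with probability at least $1-\beta$, every point of $\mathcal V(T)$ is within $6\gamma$ of one of them. Here $C=C(j,L,\gamma,\beta)$.*

*Proof.* Suppose $j=1$. Every $x\in\mathcal V(T)$ satisfies $\langle v,x\rangle^2\le v^T\hat{\mathbb E}[TT^T]v$ for all $v$. The matrix $\hat{\mathbb E}[TT^T]$ has trace at most $L^2$, so its eigenvectors with eigenvalue above $\gamma^2$ span a space of dimension at most $L^2/\gamma^2$. The point $x$ is within $\gamma$ of the ball of radius $L$ in this space. A $\gamma$-net of that ball suffices.

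Suppose $j\ge2$. Let $\mathcal H$ be the Euclidean space of families $U=(U(i))$ of tensors of order $j-1$, with squared norm $\hat{\mathbb E}\|U\|_F^2$. Define the $n\times n$ matrix
$$H(U)=\hat{\mathbb E}\,T(\cdot,\cdot,U).$$
Let $H_a$ be the images of an orthonormal basis of $\mathcal H$. Balance in the first two slots says exactly that
$$\sum_aH_aH_a^T\preceq L^2I,\qquad\sum_aH_a^TH_a\preceq L^2I.$$
In particular, $\|H(U)\|\le L\|U\|_{\mathcal H}$.

Let $\Gamma$ be a standard Gaussian in $\mathcal H$. The matrix Gaussian series bound (Tropp, 2012) states that $\Pr(\|H(\Gamma)\|\ge t)\le2n\,e^{-t^2/(2L^2)}$. With $t_0=L\sqrt{2\log(4n)}$, the symmetric set $\mathcal K=\{U:\|H(U)\|\le t_0\}$ thus has Gaussian measure at least $1/2$.

Put $\lambda=t_0/\gamma$. For $\|U\|_{\mathcal H}\le1$, symmetry gives
$$\Pr(\Gamma-\lambda U\in\mathcal K)=e^{-\lambda^2\|U\|_{\mathcal H}^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal K}(\Gamma)\cosh\langle\lambda U,\Gamma\rangle\big]\ge\tfrac12(4n)^{-L^2/\gamma^2}.$$
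On this event, $\|H(\Gamma)/\lambda-H(U)\|\le\gamma$.

The unit ball of $\mathcal H$ has a $(\gamma/L)$-net of size at most $(1+2L/\gamma)^{Nn^{j-1}}$. Draw
$$\Big\lceil2(4n)^{L^2/\gamma^2}\big(Nn^{j-1}\log(1+2L/\gamma)+\log(1/\beta)\big)\Big\rceil$$
independent copies of $\hat H=H(\Gamma)/\lambda$. By a union bound over the net, with probability at least $1-\beta$, every $U$ in the unit ball has a draw with $\|\hat H-H(U)\|\le2\gamma$.

For each draw, let $\mathcal W$ be spanned by the left singular vectors of $\hat H$ with singular value above $3\gamma$. If $\dim\mathcal W\le L^2/\gamma^2$, output a $\gamma$-net of the ball of radius $L$ in $\mathcal W$.

A point of $\mathcal V(T)$ has the form $H(U)u_1$, where $U(i)=g_i\,u_2\otimes\dots\otimes u_j$. Cauchy–Schwarz and balance in the third slot give $\|H(U)\|_F\le L$. Hence $H(U)$ has at most $L^2/\gamma^2$ singular values above $\gamma$. By Weyl's inequality, the draw close to $H(U)$ passes the dimension test. For this draw, $\|(I-\Pi_{\mathcal W})H(U)\|\le3\gamma+2\gamma$, where $\Pi_{\mathcal W}$ projects onto $\mathcal W$. Thus $H(U)u_1$ is within $6\gamma$ of an output vector. ∎

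**Proof of Proposition 3.5.** We choose the constants in the following order.

First put $c_1=3+2\sqrt{2\Lambda}$ and $\delta=\epsilon_0/(2\sqrt p\,(c_1+1))$. Take $\mathcal P$ from Lemma B.2, and let $r\ge2$ bound its degrees. Next choose $\sigma_0,\tau\le1$, small in terms of $\mathcal P$ as specified below. Finally take $N=n^C$. With probability at least $0.998$, Problem 3.3 is feasible and every empirical moment of degree at most $2r$ is within $\tau n^{-r}$ of its mean. Compute a feasible point.

Let $B$ be a view of thickness at most $\sigma_0$, with rows $b_1,\dots,b_p$. Fix $l\le p$. Take $q$ from Lemma B.2 with $a=e_l$, and put $f(y)=q(By)$.

Each row of $B$ has $\ell_1$ norm at most $\sqrt n$. Composing a polynomial of degree at most $2r$ with $B$ therefore multiplies the $\ell_1$ norm of its coefficients by at most $n^r$. By (V1), replacing $BY$ by $X$ changes the mean of a fixed polynomial by $O(\sigma_0)$. So for small enough $\sigma_0$ and $\tau$, uniformly in $B$,
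$$\hat{\mathbb E}f^2\le4\delta^2,\qquad|\hat{\mathbb E}\nabla f-b_l|\le2\delta,$$
and the left side of (2), evaluated at $f$, is at most $\delta$. Also, every partial derivative of $q$ satisfies $\hat{\mathbb E}(\partial_\iota q(By))^2\le C_1^2$, where $C_1\ge1$ depends only on $\mathcal P$ and $\Lambda$.

By (1), $|\hat{\mathbb E}[fs]|\le\sqrt{2\Lambda}\,(\hat{\mathbb E}f^2)^{1/2}$. This bound does not involve $r$, which is why $\delta$ could be chosen first. Combining the estimates gives
$$\Big|b_l+\sum_{j=1}^r\hat{\mathbb E}\,T_j[\nabla^jf]\Big|\le c_1\delta.\tag{5}$$
Since
$$\nabla^jf(y)=\sum_{\iota\in\{1,\dots,p\}^j}\partial_\iota q(By)\;b_{\iota_1}\otimes\dots\otimes b_{\iota_j},$$
the $j$th term of (5) is a sum of $p^j$ elements of $C_1\mathcal V(T_j)$.

Apply Lemma B.3 to each $T_j$, with $6\gamma=\delta/(C_1rp^r)$ and $\beta=1/(1000r)$. Form all sums that use $p^j$ vectors from the $j$th output set, with repetition, for each $j$. Multiply these sums by $-C_1$. The resulting set $\mathcal S$ has at most $n^C$ elements and does not depend on $B$. By (5), every row of $B$ is within $(c_1+1)\delta$ of $\mathcal S$.

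For each matrix with rows in $\mathcal S$, output a nearest frame. One of these frames is within $2\sqrt p\,(c_1+1)\delta=\epsilon_0$ of $B$. ∎

**Proof of Proposition 3.7.** Put $Z=RY$. Define
$$\mathcal B_z=\{|Z-z|\le h\},\qquad\Sigma_z=\Pr(\mathcal B_z)\operatorname{Cov}(Y\mid\mathcal B_z),$$
so that
$$\mathcal E_z(G):=\operatorname{tr}(G\Sigma_zG^T)=\min_a\mathbb E\big[\mathbf 1_{\mathcal B_z}|GY-a|^2\big].$$
There are at most $Ch^{-p}$ grid points, and $\sum_z\mathbf 1_{\mathcal B_z}\le C$.

By (A1) and Chebyshev's inequality, the following holds with probability at least $1-\beta$. All the empirical frequencies defining occupancy are accurate to $\epsilon^{p+4}$, and $\|\hat\Sigma_z-\Sigma_z\|\le\epsilon^{p+4}$ whenever $\Pr(\mathcal B_z)\ge h^{d+1}/2$. The latter includes all occupied $z$. This event does not depend on $B$, and we work on it.

Fix a view $B$ as in the statement, and put $\Delta=R-B$. By (A1) and (V1), $\|Z-X\|_m\le C\epsilon m$ for all $m$. Hence the event
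$$\Omega=\{|Z-X|\le\epsilon^{0.95}\}$$
fails with probability at most $C\exp(-c\epsilon^{-0.05})$. We call a quantity *negligible* if it is $O(\epsilon^k)$ for every fixed $k$. By Cauchy–Schwarz, the integral over $\Omega^c$ of a variable with $L^2$ norm at most $\epsilon^{-C}$ is negligible. Throughout, $\epsilon_0$ is sufficiently small.

*Step 1: occupied points.* By (V2), every grid point within $h/20$ of $M$ is occupied. Every point of $M$ has such a grid point. A grid point farther than $0.6h$ from $M$ is not occupied, since its ball of radius $h/2$ has negligible probability. For each occupied $z$, choose $x_z\in M$ with $|x_z-z|\le0.6h$. On $\Omega$,
$$\{|X-x_z|\le h/4\}\subset\mathcal B_z\subset\{|X-x_z|\le2h\}.\tag{6}$$

*Step 2: the estimated normals.* For a unit normal $\nu$ at $x_z$, (6) and (V2) give
$$\nu^TR\hat\Sigma_zR^T\nu\le Ch^d(h^2+\epsilon^{0.95})^2\le Ch^d\epsilon^{1.9}.\tag{7}$$

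Let $t$ be a unit tangent at $x_z$, let $a\in\mathbb R$, and let $\omega>0$ be a small constant. Consider the points $x\in M$ with $|x-x_z|\le h/4$ and $|\langle t,x\rangle-a|\le\omega h$. Their normal displacement from $x_z$ is at most $\Lambda h^2\le\omega h$. They can therefore be covered by $C\omega^{1-d}$ balls of radius $2\omega h$ centered on $M$, and so have probability at most $C\omega h^d$.

Choose $\omega$ so that this is at most half of $\Lambda^{-1}(h/4)^d$. With probability at least $ch^d$, both $\mathcal B_z$ and $|\langle t,Z\rangle-a|\ge\omega h/2$ then hold. Since $a$ was arbitrary,
$$t^TR\hat\Sigma_zR^Tt\ge ch^{d+2}.\tag{8}$$

By the min-max principle, every unit $v$ in the range of $\hat Q_z$ satisfies the bound (7). So does its normal component. The triangle inequality for the seminorm defined by $R\hat\Sigma_zR^T$, together with (8), bounds the tangent component of $v$ by $C\epsilon^{0.95}/h$. The two projections have equal rank, so
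$$\|\hat Q_z-Q(x_z)\|\le C\epsilon^{0.95-2/3}\le\alpha.\tag{9}$$
For $d=0$, both projections are the identity.

*Step 3: the optimal value is small.* For a feasible point of Problem 3.6, put $J=\Delta-F$. Then $\|J\|_F\le2\epsilon$ and
$$G_z=Q_zB+\hat Q_zJ+(Q_z-\hat Q_z)\Delta.\tag{10}$$
Since $\|G_z\|_F\le C$, the empirical objective differs from $\sum_z\mathcal E_z(G_z)$ by at most $C\epsilon^4$.

By (9), the choice $F=\Delta$, $Q_z=Q(x_z)$ is feasible. For this choice,
$$G_zY-Q(x_z)x_z=Q(x_z)(X-x_z)+Q(x_z)(BY-X)+(Q(x_z)-\hat Q_z)\Delta Y.$$
Using (6), (V1), (V2) and the bounded overlap of the $\mathcal B_z$, its value is at most $C(h^4+\sigma^2+\alpha^2\epsilon^2)$. The computed solution therefore satisfies
$$\sum_z\mathcal E_z(G_z)\le C\epsilon^{5/2}.\tag{11}$$

*Step 4: a small value forces a small tilt.* Let $z(X)$ be a nearest grid point to $X$. It is occupied, and on $\Omega$ the event $\{z(X)=z\}$ implies $\mathcal B_z$.

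The minimizer $a_z$ in $\mathcal E_z(G_z)$ is a conditional mean, so $|a_z|\le C\Pr(\mathcal B_z)^{-1/2}\le\epsilon^{-C}$. Put $\tilde Y=Y-\mathbb E[Y\mid X]$. Up to negligible errors,
$$\mathcal E_z(G_z)\ge\mathbb E\big[\mathbf 1_{z(X)=z}|G_zY-a_z|^2\big]\ge\mathbb E\big[\mathbf 1_{z(X)=z}|G_z\tilde Y|^2\big].$$
The second inequality follows by conditioning on $X$. Summing over $z$ and using (11) gives $\|G_{z(X)}\tilde Y\|_2\le C\epsilon^{5/4}$.

Put $J_\perp=J(I-B^TB)$. By (V1), $\|B\tilde Y\|_2\le2\sigma$. By (9) and (V2), $\|\hat Q_{z(X)}-Q(X)\|\le\alpha+\Lambda h\le2\alpha$. So (10) and (A1) yield
$$\|G_{z(X)}\tilde Y-Q(X)J_\perp\tilde Y\|_2\le C(\sigma+\alpha\epsilon)\le C\epsilon^{5/4}.$$
Rigidity (V3) now gives $\|J_\perp\|_F\le C\epsilon^{5/4}$.

Finally, $R-F=B+J$ has singular values in $[1-\epsilon,1+\epsilon]$, and $R^+$ is its polar factor. Hence $\|R^+(I-B^TB)\|_F\le2\|J_\perp\|_F$. Taking $O$ to be the polar factor of $R^+B^T$ gives $\|R^+-OB\|_F\le C\epsilon^{5/4}\le\epsilon^{6/5}$. ∎

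### B.2. Proofs of Section 4

**Proof of Theorem 4.1.** Choose $\eta_0$ small, with $\eta_0^3\le\sigma_0$. By Proposition 3.5, with probability at least $0.995$, every view in part 1 is within $\epsilon_0$ of an initial frame.

Step 2(a) makes $O(\log\log(1/\eta))$ rounds. In each round $\epsilon>\eta^2$, so the thickness satisfies $\eta^3\le\epsilon^{5/4}$. Apply Proposition 3.7 to every candidate, dimension and round, conditionally on the earlier samples. With $(n/\eta)^C$ samples per round, the total failure probability is at most $0.001$. Since $OB$ is again a view, induction shows that the run with the correct $d$ ends with $\|R-OB\|_F\le\eta^2$.

Such a run passes the test. Replace $B$ by $OB$. Then $\|RY-X\|_m\le C\eta^2m$, so $\Pr(|RY-X|>\eta/4)\le Ce^{-c/\eta}$. If $z\in\mathcal G_\eta$ is within $\eta/20$ of $M$, then
$$\Pr(|RY-z|\le\eta)\ge\Lambda^{-1}(\eta/2)^d-Ce^{-c/\eta}.$$
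This is at least twice the threshold in Step 2(b). With probability at least $0.999$, all frequencies in Steps 2(b) and 2(c) are accurate to $\eta^{p+1}$. All these balls are then collected. Their union contains $RY$ with probability at least $1-Ce^{-c/\eta}$, so the pair is returned. This proves part 1.

The balls in Step 2(b) have bounded overlap, so at most $C\eta^{-d}$ of them are collected for any candidate. Part 2 follows from the accuracy of the frequency in Step 2(c).

For the last claim, the bound $n^C$ on the list size does not depend on $\eta$. If there were more than $n^C$ noiseless views with distinct row spaces, we could fix finitely many of them, still more than $n^C$, and take $\eta$ so small that no frame approximates two. This would contradict part 1. ∎

**Proof of Corollary 4.2.** We verify the hypotheses of Theorem 4.1 with $\Lambda$ replaced by a larger constant.

*Whitening.* Write $X'=(X_0,\dots,X_K)$. By tensorization, (M1), (M2) and the boundedness of $X_*$, the centered vector $\Xi$ satisfies (A1) with constant $C$. In particular, $\operatorname{Cov}\Xi\preceq CI$.

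The standard deviation of $\langle a,X_*\rangle+\langle b,X'\rangle$ is at least $|b|/\sqrt\Lambda$, by conditioning on $\theta$. It is also at least $|a|/\sqrt\Lambda-C|b|$. Hence $\operatorname{Cov}\Xi\succeq cI$.

With $n^C$ samples and probability at least $0.999$, the empirical covariance of $\Xi$ is within a factor two of its covariance, and the empirical mean has error at most one. Center the observations and whiten them on their affine span. Because $A$ is injective, the result is
$$Y=\Phi(\Xi-\mathbb E\Xi)+y_0,\qquad\|\Phi\|,\ \|\Phi^{-1}\|,\ |y_0|\le C.$$
Thus (A1) holds. Given $\theta$, the law of $Y$ has Poincaré constant at most $C$, and its covariance has at most $p_*$ eigenvalues below $c$. Thus (A2) holds.

*Geometry.* Let $P_k$ select the coordinates $(X_*,X_k)$. Factor $P_k\Phi^{-1}=\Psi B_k$, where $B_k$ is a frame and $\Psi$ is square with singular values in $[c,C]$. Then $X:=B_kY$ is a well-conditioned affine image of $(X_*,X_k)$ and is bounded by $C$. Condition (V1) holds with $\sigma=0$. Condition (V2) is preserved by such maps, up to constants.

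For each unit $a$, the function $\langle a,x\rangle$ attains a maximum on the manifold. Since there is no boundary, $Q(x)a=a$ at that point. In particular, the manifold has positive codimension. By (V2), $|Q(X)a|\ge1/2$ with probability at least $c$. Hence $\mathbb EQ(X)\succeq cI$.

*Rigidity.* Let $JB_k^T=0$. Let $J'$ be $J\Phi$ with the columns of $X_*$ and $X_k$ set to zero. The rows of $J-J'\Phi^{-1}$ lie in the row space of $B_k$. So $J=J'\Phi^{-1}(I-B_k^TB_k)$, and $\|J\|_F\le C\|J'\|_F$.

Conditioning further on $\theta$ can only decrease the quantity in (V3). Given $(X,\theta)$, the remaining blocks have covariance at least $I/\Lambda$, by (M1). Therefore
$$\mathbb E\big|Q(X)J(Y-\mathbb E[Y\mid X])\big|^2\ge\Lambda^{-1}\operatorname{tr}\big(J'^T\,\mathbb EQ(X)\,J'\big)\ge c\|J\|_F^2.$$

So each $B_k$ is a view of thickness zero. Run Algorithm 1 for every rank up to $p$, repeat each run a constant number of times, and take the union of the lists. This contains an approximation to every $B_k$, up to an orthogonal factor that we absorb into $B_k$, with the stated probability. ∎

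**Proof of Proposition 4.3.** We use the main theorem of Diakonikolas et al. (2024), with their parameters $\lambda=1/5$, $c=1/10$ and exact moment matching. In this case it states the following. Let a law $\pi$ on $\mathbb R^2$ have the moments of $\mathcal N(0,I_2)$ up to an even degree $m$. Place $\pi$ on a uniformly random plane in $\mathbb R^n$, with an independent standard Gaussian on the complement. For large $n$, distinguishing the result from $\mathcal N(0,I_n)$ with probability $2/3$ requires a query of tolerance $O_m(n^{-m/10})$ or $2^{n^{\Omega(1)}}$ queries.

It remains to construct $\pi$ on a curve. Let $\phi(x)$ be the vector of nonconstant monomials of degree at most $m$, and let $\bar\phi$ be its Gaussian mean. The point $\bar\phi$ is interior to the convex hull of $\phi(\mathbb R^2)$. Otherwise, separation would give a nonzero nonnegative polynomial with Gaussian mean zero. Hence $\bar\phi$ is interior to the convex hull of finitely many points $\phi(x_i)$.

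Pass a smooth simple closed curve through the $x_i$. For each $i$, choose a smooth positive probability density on the curve under which the mean of $\phi$ is close to $\phi(x_i)$. If these means are close enough, their convex hull still contains $\bar\phi$. The corresponding mixture is the required law $\pi$.

A smooth positive density on a closed connected curve satisfies a Poincaré inequality and (V2), with constants that here depend only on $m$. The product of $\pi$ with a Gaussian is isotropic, so it satisfies Assumption 3.1 with constant $\theta$. For the hidden plane, the left side of (V3) equals $\operatorname{tr}(J^T\mathbb EQ(X)J)$. The maximum-point argument in the previous proof bounds this below by a constant multiple of $\|J\|_F^2$. The hidden plane is therefore a view. ∎
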